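\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\col}{\mathrm{col}}
\allowdisplaybreaks

\title{Constrained multi-cluster game: The step-size region of projected gradient tracking over directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-cluster games model teams of agents that cooperate internally and compete with one another. For constrained games over directed graphs, Nguyen, Bianchi, D\"orfler, Nguyen and Nedi\'c proved that projected gradient tracking converges linearly when both its step-size $\alpha$ and its averaging parameter $\gamma$ are small. This paper studies the same algorithm for all $\alpha>0$ and $\gamma\in(0,1]$. For $\mu$-strongly monotone, $L$-Lipschitz games we find a dichotomy, decided by an explicit inequality between the Perron vectors of the weight matrices. When the inequality holds, the single condition $\alpha\gamma\le c\mu/L^2$ gives the linear rate $1-c\gamma\min\{1,\alpha\mu\}$, where $c$ depends only on the network. When it fails, the same is true except for $\alpha$ between the orders $1/L$ and $1/\mu$. Inside this window, on every such network with at least two clusters, the algorithm can cycle however small $\gamma$ is. In particular, on every network averaging can be dropped, and on every network it permits arbitrarily large step-sizes.
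\end{abstract}

\section{Introduction}

Many networked systems consist of teams. The generators and batteries of a microgrid, for example, share one dispatch problem, while different microgrids compete in a market. Multi-cluster games \cite{Ye} describe this situation. The goal is to reach a Nash equilibrium (NE) among the clusters when each agent knows only its own cost and talks only to its neighbors.

Gradient tracking solves this problem at a linear rate. Unconstrained games are treated in \cite{Meng} for undirected graphs and in \cite{Zim21,Pang} for directed graphs. Reference \cite{Zim22} allows constraints and uses a plain projection with a small step-size, but needs undirected graphs with doubly stochastic weights. More recent work considers open games \cite{Lei} and aggregative games, for which \cite{Zhu} obtains an $O(1/k)$ rate with time-varying doubly stochastic weights.

The closest work is \cite{Source}, which handles constraints and unbalanced directed graphs together. Following the Projected Push-Pull method \cite{Akgun}, an agent takes a projected step of size $\alpha$ and gives the result a weight $\gamma$. Theorem~1 of \cite{Source} asserts linear convergence for $\alpha<\bar\alpha$ and $\gamma<\bar\gamma(\alpha)<1$, with thresholds and rate left implicit. The averaging is regarded there as essential, because a one-step estimate used in the analysis fails at $\gamma=1$ \cite[Sec.~VI.D]{Akgun}. This leaves open whether either parameter has to be small, and whether unbalanced weights are an obstacle for the algorithm or only for its analysis.

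\textbf{Contributions.} We answer these questions under the assumptions of \cite{Source}, without changing the algorithm. Networks fall into two classes, regular and irregular (Definition~\ref{def:reg}). Theorem~\ref{thm:main} proves the rate $1-c\gamma\min\{1,\alpha\mu\}$ for all $\gamma\in(0,1]$ in the following regions:
\begin{center}
\begin{tabular}{ll}
regular network: & $\alpha\gamma\le c\mu/L^2$;\\
any network: & $\alpha\gamma\le c\mu/L^2$, and either $\alpha\le c/L$ or $\alpha\ge 1/(c\mu)$.
\end{tabular}
\end{center}
Theorem~\ref{thm:cycle} shows that, up to constants, the omitted window must be omitted on \emph{every} irregular network with at least two clusters. Proposition~\ref{prop:product} shows that the product condition and the rate cannot be improved in general. We do not optimize the dependence of $c$ on the network.

Several tools are borrowed. For large steps we use Fukushima's regularized gap function \cite{Fuk}, which is a Lyapunov function for the centralized relaxed projection method; the argument is akin to $\delta$-passivity \cite{Fox}. For small steps we use frequency multipliers and a homotopy, in the spirit of \cite{ZF,MR}, and Datko's passage from summability to exponential decay \cite{Datko}. The new difficulty is that agents of one cluster project with different effective step-sizes, and an average of such steps need not decrease the gap function.

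\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\Pi_X$ for the projection onto $X$. A vector $\nu$ is \emph{normal} to $X$ at $q\in X$ if $\la\nu,w-q\ra\le0$ for all $w\in X$. For a sequence $a$, let $\|a\|_{\rho,T}^2=\sum_{0\le k<T}\rho^{-2k}|a(k)|^2$ and $\|a\|_T=\|a\|_{1,T}$. The $\ell^2$ norm and inner product are $\|a\|$ and $(a,b)$. The constants $c,c_0,c_1,\dots>0$ and $K,K_1$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the network. They do not depend on the game, its dimension, $\alpha$ or $\gamma$.

\section{Problem Formulation}

\subsection{Multi-cluster Game}
A set $\V$ of $N$ agents is partitioned into clusters $\V_1,\dots,\V_H$ of sizes $N_h$. Cluster $h$ chooses $x_h\in X_h\subseteq\re^{p_h}$, and $x=\col(x_h)\in X=\prod_hX_h\subseteq\re^p$. Agent $i\in\V_h$ has a private cost $f^i(x)$, and cluster $h$ minimizes $F_h=N_h^{-1}\sum_{i\in\V_h}f^i$ over $x_h$. An NE is a point $x^*\in X$ at which no cluster can lower its cost unilaterally. Put $g^i=\nabla_{x_h}f^i$, $M_h=N_h^{-1}\sum_{i\in\V_h}g^i$ and $M=\col(M_h)$.

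\begin{assumption}\label{as:lip}
Each $X_h$ is nonempty, closed and convex. For $i\in\V_h$, the cost $f^i$ is convex and continuously differentiable in $x_h$. All $g^i$, and $M$, are $L$-Lipschitz on $\re^p$.
\end{assumption}

\begin{assumption}\label{as:mon}
The mapping $M$ is $\mu$-strongly monotone on $\re^p$, with $\mu>0$.
\end{assumption}

Using one constant for the $g^i$ and $M$ costs at most a factor $\sqrt H$, and gives $\mu\le L$. There is a unique NE $x^*$, characterized by $-M(x^*)$ being normal to $X$ at $x^*$ \cite[Thm.~2.3.3]{FP}. We write $m^*=M(x^*)$.

\subsection{Communication Networks}
Gradient information travels inside cluster $h$ with nonnegative weights $\C_h\in\re^{N_h\times N_h}$. Decision estimates travel among all agents with nonnegative weights $\R\in\re^{N\times N}$. The \emph{network} is the partition together with these matrices.

\begin{assumption}\label{as:net}
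Each $\C_h$ is column-stochastic and $\R$ is row-stochastic. Their directed graphs are strongly connected and have all self-loops.
\end{assumption}

By the Perron--Frobenius theorem, there are positive stochastic vectors with $\C_h\pi_h=\pi_h$ and $\phi^\T\R=\phi^\T$, and $\C_h^k\to\pi_h\one^\T$ and $\R^k\to\one\phi^\T$ geometrically. Define
\[
s_i=N_h[\pi_h]_i\ \ (i\in\V_h),\qquad \Phi_h=\sum_{i\in\V_h}\phi_i,\qquad \Phi=\min_h\Phi_h,\qquad \sigma_h=\sum_{i\in\V_h}\phi_is_i .
\]
The effective step-size of agent $i$ will be $\alpha s_i$. Under $\PP_h$, let the random variable $s$ equal $s_i$, where $i\in\V_h$ is drawn with probability $\phi_i/\Phi_h$.

\begin{definition}[Regular network]\label{def:reg}
The network is \emph{regular} if
\begin{equation}\label{eq:reg}
\EE_h\min\{s,t\}\ge\EE_h[s]\,\PP_h(s\le t)\qquad\text{for all }t>0,\ h\in[H],
\end{equation}
and \emph{irregular} otherwise.
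\end{definition}

\begin{remark}
Condition \eqref{eq:reg} says that $\EE_h[s-t\mid s>t]\le\EE_h[s]$ whenever the left side is defined. In reliability theory this property is called ``new better than used in expectation'' \cite{BP}. It holds if $\max(\pi_h)\le2\min(\pi_h)$, and in particular if $\C_h$ is doubly stochastic. For a cluster of two agents with $s_1<s_2$, it holds exactly when $s_2/s_1\le2+\phi_2/\phi_1$.
\end{remark}

\section{Algorithm}

Agent $i\in\V_h$ keeps estimates $v^i,z^i\in\re^p$ of the joint action and a tracker $y^i\in\re^{p_h}$. Subscripts $h$ and $-h$ select the block of cluster $h$ and the remaining blocks. The algorithm of \cite{Source} is
\begin{subequations}\label{eq:alg}
\begin{align}
z_h^i(k)&=(1-\gamma)\Pi_{X_h}[v_h^i(k)]+\gamma\Pi_{X_h}[v_h^i(k)-\alpha y^i(k)],\qquad z^i_{-h}(k)=v^i_{-h}(k),\label{eq:z}\\
v^i(k+1)&=\textstyle\sum_{j\in\V}[\R]_{ij}z^j(k),\label{eq:v}\\
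y^i(k+1)&=\textstyle\sum_{j\in\V_h}[\C_h]_{ij}y^j(k)+g^i(v^i(k+1))-g^i(v^i(k)).\label{eq:y}
\end{align}
\end{subequations}
We allow all $\alpha>0$ and $\gamma\in(0,1]$. The \emph{standard initialization} is that of \cite{Source}, with time shifted by one. It takes $v^i(-1)=z^i(-1)$ with $z^i_h(-1)\in X_h$ and $y^i(-1)=g^i(v^i(-1))$, and then applies \eqref{eq:v}--\eqref{eq:y}. Estimates of other clusters' actions may be infeasible.

\subsection{Cluster Gradient Tracking}
Call a state $(v,y)$ \emph{consistent} if $\sum_{i\in\V_h}y^i=\sum_{i\in\V_h}g^i(v^i)$ for all $h$. The standard initialization gives a consistent state, and \eqref{eq:y} preserves consistency. We consider trajectories from arbitrary consistent states, and measure their error by
\[
E(k)^2=\sum_h\sum_{i\in\V_h}\Big(|v^i(k)-x^*|^2+L^{-2}|y^i(k)-s_im_h^*|^2\Big),\qquad E_0=E(0).
\]
Since $|z^i-x^*|\lesssim(1+\alpha L)E$, a linear rate for $E$ gives the same rate for the optimality, consensus and tracking errors of \cite{Source}.

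\subsection{Normalized Form}
Multiplying the costs by $\alpha$ replaces $(\alpha,\mu,L)$ by $(1,\alpha\mu,\alpha L)$ and leaves $v$, $z$ and $E$ unchanged. \emph{In the lemmas of Section~\ref{sec:an} we assume $\alpha=1$ and, after a translation, $x^*=0$.} Put $A(\cdot)=M(\cdot)-m^*$. For $i\in\V_h$ define $q^i$, $d^i$ and $n^i$ by
\begin{equation}\label{eq:d}
q^i=\Pi_{X_h}[v_h^i-y^i],\qquad d^i=q^i-v_h^i=-(y^i-s_im^*_h)-s_in^i,
\end{equation}
and let $d=\col(d^i)$. The vector $n^i-m_h^*=(v_h^i-y^i-q^i)/s_i$ is normal to $X_h$ at $q^i$. Hence
\begin{equation}\label{eq:b}
b^i_k(w):=\la m_h^*-n^i(k),w-q^i(k)\ra\ge0\quad(w\in X_h),\qquad \la n^i,q^i\ra\ge\la m^*_h,q^i\ra\ge0 .
\end{equation}
Also $|d|\lesssim(1+L)E$, because $\Pi_{X_h}[-s_im_h^*]=0$. Finally, define a reference trajectory by
\begin{equation}\label{eq:x}
x(0)=0,\qquad x(k+1)=x(k)+\gamma u(k),\qquad u_h=\sum_{i\in\V_h}\phi_i(q^i-x_h).
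\end{equation}
It stays in $X$, since $\gamma\Phi_h\le1$.

\section{Analysis}\label{sec:an}

\subsection{Preliminaries}
The first lemma collects the effects of communication.

\begin{lemma}\label{lem:net}
There is a sequence $\xi(k)\in\re^p$ with
\begin{equation}\label{eq:xi}
\xi_h(k+1)=\xi_h(k)+\gamma\sum_{i\in\V_h}\phi_id^i(k)
\end{equation}
for which $\eta=\max_{h,\,i\in\V_h}\big(|v^i-\xi|+|y^i-s_iM_h(\xi)|/L\big)$ and $\delta=\eta+|\xi-x|$ satisfy
\begin{equation}\label{eq:eta}
\eta(k)\lesssim\theta^kE_0+\delta'(k),\qquad \delta(k)\lesssim(1-c_0\gamma)^kE_0+\delta'(k),\qquad \delta'(k)=\sum_{j<k}\kappa_{k-j}|d(j)|.
\end{equation}
Here $\theta\in(0,1)$ and $c_0\le\Phi/2$ depend only on the network, $\kappa_j\ge0$, and $\sum_j\kappa_j(1-c_0\gamma)^{-j}\lesssim\gamma$. In particular, $\|\delta'\|_{\rho,T}\lesssim\gamma\|d\|_{\rho,T}$ for all $T$ and all $\rho\in[1-c_0\gamma,1]$.
\end{lemma}

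\begin{proof}
We increase $\theta<1$ finitely many times during the proof. Let $J_h$ be the diagonal indicator matrix of $\V_h$. The distance to $X_h$ is convex, and $z_h^i\in X_h$ for $i\in\V_h$. So the vector $e(k)=(\mathrm{dist}(v^i_h(k),X_h))_{i\in\V}$ satisfies $e(k+1)\le\R(I-J_h)e(k)$. This matrix has spectral radius below $1$, because $\R$ is irreducible. Therefore, for $i\in\V_h$,
\[
z_h^i=v_h^i+\gamma d^i+r^i,\qquad r^i=(1-\gamma)(\Pi_{X_h}[v^i_h]-v^i_h),\qquad |r^i(k)|\lesssim\theta^kE_0 .
\]
The sequence $\xi_h(k)=\sum_{i\in\V}\phi_iv_h^i(k)+\sum_{j\ge k}\sum_{i\in\V_h}\phi_ir^i(j)$ satisfies \eqref{eq:xi}. Unrolling \eqref{eq:v} and using $\R^k-\one\phi^\T=O(\theta^k)$ bounds $|v^i(k)-\xi(k)|$ by a constant times
\begin{equation}\label{eq:conv}
\theta^kE_0+\gamma\sum_{j<k}\theta^{k-j}|d(j)|.
\end{equation}
By \eqref{eq:xi}, the same bound holds for $|v^i(k)-v^i(k-1)|$, $k\ge1$. Next unroll \eqref{eq:y}. The matrix $\C_h^k-\pi_h\one^\T$ is $O(\theta^k)$ and annihilates $\pi_h$, so the bound also holds for $|y^i-[\pi_h]_i\sum_{j\in\V_h}y^j|/L$. Consistency gives $\sum_{j\in\V_h}y^j=N_hM_h(\xi)+O(L\max_j|v^j-\xi|)$. Thus $\eta(k)$ is at most a constant times \eqref{eq:conv}.

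Subtracting \eqref{eq:x} from \eqref{eq:xi} gives $(\xi-x)_h(k+1)=(1-\gamma\Phi_h)(\xi-x)_h(k)+O(\gamma\eta(k))$, and $|\xi(0)|\lesssim E_0$. Take $c_0=\frac12\min\{\Phi,1-\theta\}$. The kernels $\theta^j$ and $\gamma(1-\gamma\Phi)^j$ have sums $O(1)$ against the weight $(1-c_0\gamma)^{-j}$, and hence so does their convolution. This proves \eqref{eq:eta}. The last claim is Young's convolution inequality.
\end{proof}

Note that $E\lesssim|\xi|+\eta$ and $|\xi|\le E+\eta$. The next inequality belongs to the theory of enlargements of monotone operators (cf.~\cite{MS}). We include the short proof.

\begin{lemma}\label{lem:jensen}
If $W,W'$ are bounded, independent and identically distributed random vectors in $\re^p$, then
\[
|\EE A(W)-A(\EE W)|^2\le2L\,\EE\la A(W)-A(W'),W-W'\ra .
\]
\end{lemma}

\begin{proof}
Let $e=\EE A(W)-A(\EE W)$ and $\varepsilon=\EE\la A(W),W-\EE W\ra$. The right side equals $4L\varepsilon$. At $w=\EE W+e/(2L)$, monotonicity and the Lipschitz bound give
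\[
0\le\EE\la A(w)-A(W),w-W\ra=\la A(w)-A(\EE W)-e,\,e\ra/(2L)+\varepsilon\le\varepsilon-|e|^2/(4L).\qedhere
\]
\end{proof}

The last preliminary compares projected steps of different lengths. Regularity enters the convergence proof only here.

\begin{lemma}\label{lem:geo}
Fix $h$, a point $x\in X_h$ and a vector $m\in\re^{p_h}$. For $i\in\V_h$ let
\[
\tilde d^i=\Pi_{X_h}[x-s_im]-x,\qquad \tilde\nu^i=-m-\tilde d^i/s_i,\qquad \psi_i=\psi_i(x,m)=\max_{w\in X_h}\Big\{\la m,x-w\ra-\frac{|x-w|^2}{2s_i}\Big\}\ge0,
\]
and let $D_h=\sum_{i,j\in\V_h}\phi_i\phi_j\la\tilde\nu^i,\tilde d^j\ra$. Then:
\begin{itemize}
\item[(i)] $\psi_i(x',m')\le\psi_i-\la\tilde\nu^i,x'-x\ra-\la\tilde d^i,m'-m\ra+\frac{s_i}2|m'-m|^2$ for all $x',m'$;
\item[(ii)] $\la\tilde d^i,\tilde d^j\ra\ge0$ for all $i,j\in\V_h$;
\item[(iii)] $D_h\ge\Phi_h\sum_{j\in\V_h}\phi_j\psi_j-O(\sum_{j\in\V_h}|\tilde d^j|^2)$;
\item[(iv)] $D_h\ge0$ if the network is regular.
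\end{itemize}
\end{lemma}

\begin{proof}
The maximum is attained at $x+\tilde d^i$, where $\tilde\nu^i$ is normal. So $\psi_i=\la\tilde\nu^i,\tilde d^i\ra+s_ie_i$, with $e_i=|\tilde d^i/s_i|^2/2$.

For (i), add $\la\tilde\nu^i,x+\tilde d^i-w\ra\ge0$ inside the maximum defining $\psi_i(x',m')$, and then maximize over all $w\in\re^{p_h}$. The result is $\frac{s_i}2|m'+\tilde\nu^i|^2+\la\tilde\nu^i,x+\tilde d^i-x'\ra$, which equals the right side of (i). For (ii), expand $\la\tilde\nu^i-\tilde\nu^j,\tilde d^i-\tilde d^j\ra\ge0$.

We have $\la\tilde\nu^i-\tilde\nu^j,\tilde d^j\ra=s_j\la\tilde d^j/s_j-\tilde d^i/s_i,\tilde d^j/s_j\ra\ge s_j(e_j-e_i)$. Together with normality, this gives
\begin{equation}\label{eq:sand}
\psi_j-s_je_i\le\la\tilde\nu^i,\tilde d^j\ra\le\la\tilde\nu^i,\tilde d^i\ra=\psi_i-s_ie_i .
\end{equation}
The first inequality implies (iii).

For (iv), label the cluster so that $s_1\le\dots\le s_{N_h}$, and put $s_0=\psi_0=e_{N_h+1}=0$. By \eqref{eq:sand} and $\la\tilde\nu^i,\tilde d^i\ra\ge0$, we have $\psi_i-\psi_j\ge e_i(s_i-s_j)$ for $i\ge1$ and $j\ge0$. Exchanging $i$ and $j$ shows that $e_i$ is nonincreasing, since equal $s_i$ give equal $e_i$. So $\lambda_l=e_l-e_{l+1}\ge0$, and
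\[
\psi_j\ge\sum_{i\le j}e_i(s_i-s_{i-1})=\sum_l\lambda_l\min\{s_j,s_l\},\qquad e_i\le\sum_{l:\,s_i\le s_l}\lambda_l .
\]
Inserting these bounds into the first inequality of \eqref{eq:sand} yields
\[
D_h\ge\Phi_h^2\sum_l\lambda_l\big(\EE_h\min\{s,s_l\}-\EE_h[s]\,\PP_h(s\le s_l)\big)\ge0.\qedhere
\]
\end{proof}

\subsection{Main Results}
The proof of convergence rests on three estimates. The first is an energy inequality, which suffices by itself when $L^2/\mu$ is small.

\begin{lemma}\label{lem:energy}
There is $c$ such that, if $L\le c$, then for all finite $T$
\[
\mu\|\xi\|_T^2+\|d\|_T^2\lesssim E_0^2/\gamma+L^2\|\xi\|_T^2 .
\]
Moreover, $\|E\|<\infty$ if $L^2\le c\mu$.
\end{lemma}

\begin{proof}
Let $U=\sum_h\sigma_h^{-1}\sum_{i\in\V}\phi_i|v^i_h|^2$. By convexity, $\phi^\T\R=\phi^\T$ and $|\Pi_{X_h}[w]|\le|w|$,
\[
U(k+1)-U(k)\le\gamma\sum_h\sum_{i\in\V_h}\frac{\phi_i}{\sigma_h}\big(|q^i|^2-|v_h^i|^2\big)=\gamma\sum_h\sum_{i\in\V_h}\frac{\phi_i}{\sigma_h}\big(2\la d^i,q^i\ra-|d^i|^2\big).
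\]
By \eqref{eq:d} and \eqref{eq:b},
\[
\la d^i,q^i\ra\le-\la y^i-s_im_h^*,q^i\ra=-s_i\la A_h(\xi),\xi_h\ra+O\big(L(|\xi|+\eta)(\eta+|d|)\big).
\]
With the weights $\phi_i/\sigma_h$, the leading terms add up to $-\la A(\xi),\xi\ra\le-\mu|\xi|^2$. Sum over $k<T$ and use $\|\eta\|_T\lesssim E_0+\|d\|_T$ to get
\[
\mu\|\xi\|_T^2+\|d\|_T^2\lesssim E_0^2/\gamma+L(\|\xi\|_T+E_0+\|d\|_T)(E_0+\|d\|_T).
\]
For small $L$, the terms in $\|d\|_T$ are absorbed by the left side, at the price of $O(E_0^2+L^2\|\xi\|_T^2)$. If $L^2/\mu$ is small, then so is $L\le L^2/\mu$, and $L^2\|\xi\|_T^2$ is absorbed as well. Then $\xi$, $d$ and $\eta$ are square-summable.
\end{proof}

The second estimate is the central one. It replaces $L^2\le c\mu$ by $\gamma L^2\le c\mu$. We have to show that the projections cannot keep feeding energy into the iteration. We bound that energy by a small multiple of itself, plus terms that can be absorbed.

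\begin{lemma}\label{lem:key}
There is $c_1\le1$ such that, if $L\le c_1$, $\gamma L^2\le c_1\mu$ and $\|E\|<\infty$, then $\gamma\mu\|E\|^2\lesssim E_0^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: error terms.} Put
\[
\bar E=\sup_kE(k),\quad Z=E_0\bar E/\gamma+\gamma L^2\|\xi\|^2,\quad \beta=|d|+L|\xi|+\delta,\quad a=A(x),\quad \bar n_h=\sum_{i\in\V_h}\frac{\phi_is_i}{\sigma_h}n^i .
\]
Extend $\xi,x,u,a,q^i,d^i,n^i,\eta,\delta,\delta'$ and $\beta$ by zero to $k<0$. Then \eqref{eq:b} and the recursion \eqref{eq:x} hold for all $k\in\mathbb Z$. The recursion \eqref{eq:xi} holds except for one jump of size $O(E_0)$. By \eqref{eq:d},
\begin{equation}\label{eq:approx}
d^i=-s_i(a_h+n^i)+O(L\delta),\qquad q^i-x_h=-s_i(a_h+n^i)+O(\delta),\qquad |a|+|n^i|\lesssim\beta .
\end{equation}
By Lemma~\ref{lem:net}, all these sequences are square-summable and bounded by $O(\bar E)$. Lemma~\ref{lem:energy} gives $\|d\|^2\lesssim Z/\gamma$. Therefore \eqref{eq:eta} yields
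\begin{equation}\label{eq:budget}
\|\beta\|^2\lesssim Z/\gamma,\qquad \|\eta\|^2+\|\delta'\|^2\lesssim\gamma Z,\qquad \|\delta\|^2\lesssim Z,\qquad \sup_{r\in\mathbb Z}\sum_k\delta(k)\beta(k+r)\lesssim Z .
\end{equation}
For the last bound, the transient part of $\delta$ contributes $O(E_0\bar E/\gamma)$ and the rest contributes $O(\|\delta'\|\|\beta\|)$.

\emph{Step 2: all time lags.} For $r\in\mathbb Z$, write $\Delta_rx(k)=x(k+r)-x(k)$ and define
\[
B(r)=\sum_{k\in\mathbb Z}\sum_h\sum_{i\in\V_h}\frac{\phi_is_i}{\sigma_h}\,b_k^i\big(x_h(k+r)\big)\ge0 .
\]
The sequence $\la m_h^*,q^i\ra$ is summable by \eqref{eq:b}, and then so is $\la m^*_h,x_h\ra$ by \eqref{eq:x}. Hence $B(r)$ is finite, and
\begin{equation}\label{eq:B}
B(r)-B(0)=-(\bar n,\Delta_rx).
\end{equation}
Let $|w|_\sigma^2=\sum_h|w_h|^2/\sigma_h$. Away from the jump, \eqref{eq:xi} and \eqref{eq:approx} give
\begin{equation}\label{eq:dyn}
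\xi_h(k+1)-\xi_h(k)=-\gamma\sigma_h\big(a_h+\bar n_h+O(L\delta)\big).
\end{equation}
The increments of $|\Delta_r\xi(k)|_\sigma^2$ sum to zero over $k\in\mathbb Z$. Expand them using \eqref{eq:dyn} and divide by $2\gamma$. The squared increments and the jumps contribute $O(\gamma\|d\|^2+E_0\bar E/\gamma)=O(Z)$. By \eqref{eq:budget}, dropping the $O(L\delta)$ term and replacing $\xi$ by $x$ also cost $O(Z)$. Thus $(\Delta_r(a+\bar n),\Delta_rx)=O(Z)$, uniformly in $r$. By \eqref{eq:B}, this reads
\[
(\Delta_ra,\Delta_rx)+B(r)+B(-r)=2B(0)+O(Z).
\]
All three terms on the left are nonnegative. With $\bar B=B(0)+Z$, we conclude that
\begin{equation}\label{eq:lags}
0\le B(r)\lesssim\bar B,\qquad 0\le(\Delta_ra,\Delta_rx)\lesssim\bar B\qquad\text{for all }r .
\end{equation}

\emph{Step 3: lag zero.} We have $b^i_k\ge0$, and $\sum_k\la m^*,u(k)\ra=0$ by telescoping. So
\[
B(0)\lesssim\sum_k\sum_h\sum_{i\in\V_h}\phi_ib_k^i(x_h(k))=\sum_h\sum_{i\in\V_h}\phi_i\,(n^i,q^i-x_h).
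\]
Since $\sum_{i\in\V_h}\phi_is_i(n^i-\bar n_h)=0$, relation \eqref{eq:approx} gives
\[
\sum_{i\in\V_h}\phi_i\la n^i-\bar n_h,q^i-x_h\ra=-\sum_{i\in\V_h}\phi_is_i|n^i-\bar n_h|^2+O(\delta\beta).
\]
Therefore
\begin{equation}\label{eq:B0}
B(0)\le K\,(\bar n,u)+O(Z).
\end{equation}

\emph{Step 4: low and high frequencies.} Fix a smooth even function $\chi:\re\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\omega\in(0,1]$; the constants in this step do not depend on $\omega$. For $\vartheta\in[-\pi,\pi]$, put
\[
F(\vartheta)=1-\chi\Big(\frac{\vartheta}{\gamma\omega}\Big),\qquad G(\vartheta)=\big(1-F(\vartheta)^2\big)\frac{e^{\ii\vartheta}-1}{\gamma}.
\]
We identify $G(\vartheta)=\sum_rG_re^{\ii r\vartheta}$ with the filter $(Gx)(k)=\sum_rG_rx(k+r)$, and likewise for $F$. Both kernels are real and have sum zero.

Suppose a smooth $f$ is supported in $|\vartheta|\le2\epsilon\le2$, with $|f|\le1$ and $|f''|\le\epsilon^{-2}$. Its Fourier coefficients are $O(\min\{\epsilon,1/(\epsilon r^2)\})$, so their absolute sum is $O(1)$. Applying this with $\epsilon=\gamma\omega$ to constant multiples of $1-F$ and $G/\omega$ gives $\sum_r|F_r|\lesssim1$ and $\sum_r|G_r|\lesssim\omega$.

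By \eqref{eq:x} and Parseval's identity, $(\bar n,u)=(\bar n,Gx)+(F\bar n,Fu)$. For the first term, \eqref{eq:B} and \eqref{eq:lags} give
\[
(\bar n,Gx)=-\sum_rG_rB(r)=O(\omega\bar B).
\]
For the second, split the kernel of $F$ by sign: $F=\lambda(P^+-P^-)$, where $P^\pm$ are probability kernels and $0<\lambda\lesssim1$. Apply Lemma~\ref{lem:jensen} to $W=x(k+r)$ with $r$ drawn from $P^\pm$, and sum over $k$. By \eqref{eq:lags}, $\|P^\pm a-A(P^\pm x)\|^2\lesssim L\bar B$. Since $\lambda|A(P^+x)-A(P^-x)|\le L|Fx|$, it follows that
\[
\|Fa\|\le L\|Fx\|+O\big(\sqrt{L\bar B}\big)\le\frac{2L}{\omega}\|Fu\|+O\big(\sqrt{L\bar B}\big).
\]
The last step uses $|e^{\ii\vartheta}-1|\ge\gamma\omega/2$ on the support of $F$. By \eqref{eq:approx}, $\bar n_h=-u_h/\sigma_h-a_h+O(\delta)$, and $\sigma_h\le N$. Hence, if $L\le\omega/(4N)$,
\[
(F\bar n,Fu)\le-\frac{\|Fu\|^2}{2N}+O\big(\sqrt{L\bar B}+\sqrt Z\big)\|Fu\|\le O(L\bar B+Z).
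\]
Now \eqref{eq:B0} gives $B(0)\lesssim\omega(B(0)+Z)+Z$. Fix $\omega$ to be a small enough network constant, and take $c_1\le\omega/(4N)$. Then $B(0)\lesssim Z$.

\emph{Step 5: conclusion.} Sum the increments of $|\xi(k)|^2_\sigma$ over $0\le k<T$. As in Step~2,
\[
\frac{|\xi(T)|_\sigma^2}{2\gamma}+\sum_{k<T}\la a,x\ra\le-\sum_{k<T}\la\bar n,x\ra+O(Z)\le B(0)+O(Z).
\]
The second inequality holds because $b_k^i(x_h)+\la n^i,x_h\ra=b^i_k(0)+\la m_h^*,x_h\ra\ge0$. Use $\la a,x\ra\ge\mu|x|^2$, $E\lesssim|\xi|+\eta$, $\mu\le1$ and \eqref{eq:budget} to obtain
\[
\bar E^2/\gamma+\mu\|E\|^2+\mu\|\xi\|^2\lesssim Z=E_0\bar E/\gamma+\gamma L^2\|\xi\|^2 .
\]
For small $c_1$, the last term is absorbed. Then $\bar E\lesssim E_0$, and the claim follows.
\end{proof}

The third estimate covers large steps.

\begin{lemma}\label{lem:large}
There is $c_2$ with the following property. Suppose that $L\ge c_1$ and $\gamma L^2\le c_2\mu$, and that either $\mu\ge1/c_2$ or the network is regular. Then
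\[
E(k)\lesssim\gamma^{-1/2}L^3\mu^{-2}\,(1-c_2\gamma\min\{1,\mu\})^kE_0 .
\]
\end{lemma}

\begin{proof}
Note that $1\lesssim L\le L^2/\mu$. Apply Lemma~\ref{lem:geo} at $(x_h(k),M_h(x(k)))$. Put $\tilde q^i=x_h+\tilde d^i$, $\tilde d=\col(\tilde d^i)$, $\tilde u_h=\sum_{i\in\V_h}\phi_i\tilde d^i$ and $S(k)=\sum_{i\in\V}\phi_i\psi_i$. Then $S\ge0$ and $S(0)=0$.

Let $\nu^i=n^i-m^*_h$. The points $v_h^i-y^i$ and $x_h-s_iM_h(x)$ differ by $O(L\delta)$. Hence $q^i-\tilde q^i$, $\nu^i-\tilde\nu^i$ and $u-\tilde u$ are $O(L\delta)$. Lemma~\ref{lem:geo}(ii) gives $|\tilde d|\lesssim|\tilde u|$, so
\begin{equation}\label{eq:du}
|d|+|\tilde d|\lesssim|u|+L\delta .
\end{equation}
Let $\Delta m=M(x+\gamma u)-M(x)$. By Lemma~\ref{lem:geo}(i),
\[
S(k+1)-S(k)\le-\gamma\sum_hD_h+\gamma\sum_h\sum_{i,j\in\V_h}\phi_i\phi_j\la\tilde\nu^i,\tilde q^j-q^j\ra-\la\tilde u,\Delta m\ra+O(\gamma^2L^2|u|^2).
\]
Since $\nu^j$ is normal at $q^j$ and $|\tilde\nu^i-\tilde\nu^j|\lesssim|\tilde d|$,
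\[
\la\tilde\nu^i,\tilde q^j-q^j\ra\le\la\tilde\nu^i-\nu^j,\tilde q^j-q^j\ra\le O\big((|u|+L\delta)L\delta\big).
\]
Strong monotonicity gives $\la\tilde u,\Delta m\ra\ge\gamma\mu|u|^2-O(\gamma L^2\delta|u|)$.

By Lemma~\ref{lem:geo}(iii) and \eqref{eq:du}, $\sum_hD_h\ge\Phi S-K_1(|u|^2+L^2\delta^2)$. Put $\lambda=\min\{1,\mu/(4K_1)\}$ and take $c_2\le1/(4K_1)$. Then either $\lambda=1$, or $D_h\ge0$ for all $h$ by Lemma~\ref{lem:geo}(iv). In both cases
\[
\sum_hD_h\ge\lambda\sum_hD_h\ge\lambda\Phi S-\frac\mu4\big(|u|^2+L^2\delta^2\big).
\]
For small $c_2$, these bounds and the arithmetic--geometric mean inequality give
\[
S(k+1)\le(1-\gamma\lambda\Phi)S(k)-\frac{\gamma\mu}2|u|^2+O\big(\gamma L^4\delta^2/\mu\big).
\]
Let $\rho=1-c_0\gamma\lambda/2$, so that $\rho^2\ge1-\gamma\lambda\Phi$. Multiplying by $\rho^{-2k-2}$ and summing over $k<T$ gives $\|u\|_{\rho,T}\lesssim(L^2/\mu)\|\delta\|_{\rho,T}$. By \eqref{eq:du}, the same bound holds for $d$ and $\tilde d$. Lemma~\ref{lem:net} now gives
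\[
\|\delta\|_{\rho,T}\lesssim E_0/\sqrt\gamma+(\gamma L^2/\mu)\|\delta\|_{\rho,T}.
\]
For small $c_2$, we obtain $\|\delta\|_{\rho,T}\lesssim E_0/\sqrt\gamma$ for all $T$.

Finally, normality at $\tilde q^i$ and at $0$ gives $\la\tilde\nu^i+m_h^*,\tilde q^i\ra\ge0$, that is, $\la A_h(x)+\tilde d^i/s_i,x_h+\tilde d^i\ra\le0$. Summing over one agent from each cluster gives $\mu|x|\lesssim L|\tilde d|$. The claim follows from $E\lesssim|x|+\delta$.
\end{proof}

We now return to the original scaling.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:net} hold. There is $c\in(0,1)$, depending only on the network, with the following property. Let $\alpha>0$ and $\gamma\in(0,1]$ satisfy
\begin{equation}\label{eq:product}
\alpha\gamma\le c\,\mu/L^2,
\end{equation}
and suppose that at least one of the following holds:
\[
\text{(a) }\alpha\le c/L;\qquad\text{(b) }\alpha\ge1/(c\mu);\qquad\text{(c) the network is regular.}
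\]
Then, from every consistent state, algorithm \eqref{eq:alg} satisfies
\[
E(k)\lesssim\frac1{\sqrt\gamma}\Big(\frac1{\sqrt{\alpha\mu}}+\frac{\alpha L^3}{\mu^2}\Big)\big(1-c\gamma\min\{1,\alpha\mu\}\big)^kE_0\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Normalize $\alpha=1$ and $x^*=0$, and take $c\le\min\{c_1,c_2\}$. If $L>c_1$, then (b) or (c) holds and Lemma~\ref{lem:large} applies. So let $L\le c_1$.

Suppose first that $\|E\|<\infty$ from every consistent state. Applying Lemma~\ref{lem:key} from time $k$ gives $\Sigma_k:=\sum_{j\ge k}E(j)^2\le KE(k)^2/(\gamma\mu)$, where we may take $K>1$. Hence $\Sigma_{k+1}\le(1-\gamma\mu/K)\Sigma_k$, and
\begin{equation}\label{eq:datko}
E(k)^2\le\frac K{\gamma\mu}\Big(1-\frac{\gamma\mu}K\Big)^kE_0^2,
\end{equation}
as required.

It remains to prove square-summability. For $t\in(0,1]$, consider the costs $tf^i(x)+(1-t)\la g^i(0),x_h\ra$. This game has the same NE and the same $m^*$. Its constants $(t\mu,tL)$ satisfy the two inequalities assumed in Lemma~\ref{lem:key}. Use the coordinates $w=(v,\hat y)$, where $\hat y^i=(y^i-s_im_h^*)/(tL)$. Then $E=|w|$, and neither the set of consistent states nor the form of \eqref{eq:v}--\eqref{eq:y} depends on $t$. The parameter enters the update map $\mathcal T_t$ only through
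\[
q^i=\Pi_{X_h}[v^i_h-s_im_h^*-tL\hat y^i].
\]
Thus $\mathcal T_t0=0$, the maps $\mathcal T_t$ have a common Lipschitz constant $\Lambda\ge1$, and, after increasing $\Lambda$, $|\mathcal T_tw-\mathcal T_{t'}w|\le\Lambda|t-t'||w|$.

Call $t$ \emph{good} if all consistent trajectories of $\mathcal T_t$ are square-summable. By Lemma~\ref{lem:energy}, some $t_0>0$ is good. By \eqref{eq:datko}, there is one integer $n$ such that $|\mathcal T_t^nw|\le|w|/4$ for all good $t\ge t_0$ and all consistent $w$. Since $|\mathcal T_{t'}^nw-\mathcal T_t^nw|\le n\Lambda^n|t-t'||w|$, every $t'\in(0,1]$ within $1/(4n\Lambda^n)$ of such a $t$ satisfies $|\mathcal T^n_{t'}w|\le|w|/2$, and is therefore good. After finitely many steps, $t=1$ is good.
\end{proof}

\begin{remark}[Role of the averaging parameter]
For $\gamma=1$, condition \eqref{eq:product} implies (a). So the algorithm without averaging converges on every network, and $\alpha=c\mu/L^2$ gives the rate $1-c^2\mu^2/L^2$. The impossibility result of \cite{Akgun} therefore restricts a form of proof, and not convergence on fixed graphs.

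The benefit of averaging is a larger step-size. The proof in \cite{Source} needs the unaveraged gradient step to be a contraction, which forces $\alpha=O(\mu/L^2)$ in the game of Proposition~\ref{prop:product}(i). Case (a) raises this bound by a factor of order $L/\mu$. Cases (b) and (c) put no upper bound on $\alpha$.
\end{remark}

\section{Sharpness of the Step-size Region}

\subsection{The Product Condition and the Rate}
The networks in the next statement realize every choice of $\phi$ and $\pi_h$, regular or not.

\begin{proposition}\label{prop:product}
Let Assumption~\ref{as:net} hold with $\R=\one\phi^\T$ and $H\ge2$, and let $L\ge N\mu$. There are games satisfying Assumptions~\ref{as:lip}--\ref{as:mon}, and standard initializations, for which respectively:
\begin{itemize}
\item[(i)] the algorithm does not converge to the NE if $\alpha\gamma\ge N^2(\sigma_1^{-1}+\sigma_2^{-1})\mu/L^2$;
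\item[(ii)] the distance to the NE is multiplied in each round by exactly $1-\gamma\sum_{i\in\V_1}\phi_i\min\{1,\alpha s_i\mu\}$.
\end{itemize}
\end{proposition}

\begin{proof}
Take scalar actions, $F_1=\frac\mu2x_1^2+bx_1x_2$, $F_2=\frac\mu2x_2^2-bx_1x_2$, $F_h=\frac\mu2x_h^2$ for $h>2$, and $f^i=s_iF_h$. Starting from a common estimate, all $v^i(k)$ equal one vector $v(k)$, and $y^i=s_iM_h(v)$.

For (i), let $X=\re^H$ and $\mu^2+b^2=L^2/N^2$. The update is $v_h\mapsto v_h-\alpha\gamma\sigma_hM_h(v)$. On the first two coordinates its determinant is
\[
1-\alpha\gamma\mu(\sigma_1+\sigma_2)+(\alpha\gamma)^2\sigma_1\sigma_2L^2/N^2\ge1,
\]
so its spectral radius is at least $1$. For (ii), take $b=0$ and $X=[0,\infty)^H$, and start from $(1,0,\dots,0)$.
\end{proof}

\subsection{A Rotating Constraint Set}
We next build a constraint set around which the averaged projected steps rotate forever. We regard $\mathbb C^n$ as $\re^{2n}$, with $\la a,b\ra=\mathrm{Re}(a^\dagger b)$, where $\dagger$ is the conjugate transpose.

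\begin{lemma}\label{lem:set}
Suppose that \eqref{eq:reg} fails for $h=1$. Then there are an integer $n$, frequencies $\omega_l>0$ and vectors $\hat x_l,\hat m_l,q_l^j,\nu_l^j\in\mathbb C^2$, for $l\in[n]$ and $j\in\V_1$, such that:
\begin{itemize}
\item[(i)] $q_l^j=\hat x_l-s_j(\hat m_l+\nu_l^j)$ and $\ii\omega_l\hat x_l=\sum_{j\in\V_1}\phi_j(q_l^j-\hat x_l)$;
\item[(ii)] $\hat m_l^\dagger\hat x_l$ has positive real and imaginary parts;
\item[(iii)] the convex hull $X_1\subset\mathbb C^{2n}$ of the curves $Q^j(t)=(e^{\ii\omega_lt}q_l^j)_{l\in[n]}$ is compact and contains $0$, and $\mathcal N^j(t)=(e^{\ii\omega_lt}\nu_l^j)_{l\in[n]}$ is normal to $X_1$ at $Q^j(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
The indices $i,j$ range over $\V_1$. By right-continuity, \eqref{eq:reg} fails at some $t_0$ different from all $s_i$. Let $\psi(s)=\min\{s,t_0\}+\epsilon\sqrt s$. For small $\epsilon>0$, we have $\EE_1\psi(s)<\EE_1[s]\,\EE_1\psi'(s)$. In $\re^2$, put
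\[
m=-(1,1),\qquad d_j=\big(s_j+\varepsilon s_j\psi'(s_j),\ \varepsilon\psi(s_j)\big),\qquad \nu_j=-m-d_j/s_j .
\]
Then $\la m,d_j\ra<0$, and $\tau_{ij}:=\la\nu_i,d_j\ra=\varepsilon\big(\psi(s_j)-s_j\psi'(s_i)\big)+O(\varepsilon^2)$. Since $\psi$ is strictly concave and $\psi(0)=0$, we can fix $\varepsilon>0$ so small that
\begin{equation}\label{eq:tau}
\tau_{ii}>0,\qquad \tau_{ij}<\tau_{ii}\ \text{ if }s_i\ne s_j,\qquad \sum_{i,j}\phi_i\phi_j\tau_{ij}<0 .
\end{equation}

For a large frequency $\omega$ and real unknowns $b_j$, define
\[
d_j^\omega=d_j+\ii b_jm,\qquad \nu_j^\omega=-m-d_j^\omega/s_j,\qquad x^\omega=\frac1{\ii\omega}\sum_j\phi_jd_j^\omega,\qquad q_j^\omega=x^\omega+d_j^\omega .
\]
These vectors satisfy the identities in (i). The number $(\nu_i^\omega)^\dagger q_i^\omega$ is real exactly when
\[
2b_i=-\frac1\omega\sum_j\phi_j\big(\tau_{ij}-2b_ib_j/s_i\big).
\]
For large $\omega$, iterating this system from $b=0$ converges by contraction to a solution $b=O(1/\omega)$, in which $b_i$ depends on $i$ only through $s_i$. By \eqref{eq:tau}, $\sum_i\phi_ib_i>0$ for large $\omega$. Hence
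\[
m^\dagger x^\omega=\omega^{-1}\sum_j\phi_j\big(2b_j-\ii\la m,d_j\ra\big)
\]
has positive real and imaginary parts. Moreover, $(\nu_i^\omega)^\dagger q_j^\omega\to\tau_{ij}$ as $\omega\to\infty$.

Choose $n$ with $-\tau_{ij}/n<\tau_{ii}$ for all $i,j$, and put $w_l=\frac2n(1-\frac l{n+1})$. These weights sum to $1$, and nonnegativity of the Fej\'er kernel gives $\sum_lw_l\cos lt\in[-1/n,1]$. For a large $\Omega$, let $\omega_l=l\Omega$ and
\[
(\hat x_l,\hat m_l,q_l^j,\nu_l^j)=\sqrt{w_l}\,(x^{\omega_l},m,q_j^{\omega_l},\nu_j^{\omega_l}).
\]
Then (i) and (ii) hold. The curves are periodic with mean zero, so $X_1$ is compact and contains $0$.

It remains to check that $\la\mathcal N^i(t),Q^j(t')\ra\le\la\mathcal N^i(t),Q^i(t)\ra$. If $s_i=s_j$, then $Q^j=Q^i$, and the left side is a combination of the functions $\cos\omega_l(t'-t)$ with positive coefficients. So it is largest at $t'=t$. If $s_i\neq s_j$, then as $\Omega\to\infty$ the left side is at most $\max\{\tau_{ij},-\tau_{ij}/n\}+o(1)$, uniformly in $t$ and $t'$. The right side tends to $\tau_{ii}$, which is strictly larger.
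\end{proof}

\subsection{Cycling on Irregular Networks}

\begin{theorem}\label{thm:cycle}
Let Assumption~\ref{as:net} hold for an irregular network with $H\ge2$. There is $c'>0$, depending only on the network, such that whenever
\[
0<\gamma\le c'\qquad\text{and}\qquad \frac1{c'L}\le\alpha\le\frac{c'}\mu,
\]
there are a game satisfying Assumptions~\ref{as:lip}--\ref{as:mon} with constants $\mu$ and $L$, and a standard initialization, for which $\liminf_k|v^i(k)-x^*|>0$ for every agent $i$.
\end{theorem}

\begin{proof}
It suffices to construct, for $\alpha=1$ and every small $\gamma$, such a game with constants $\mu_0,L_0$ independent of $\gamma$. Dividing the costs by $\alpha$ then covers $L_0/L\le\alpha\le\mu_0/\mu$.

Let cluster $1$ violate \eqref{eq:reg}. Take $X_1$ from Lemma~\ref{lem:set}, and let $X_2=\mathbb C^n$. Every other cluster has an unconstrained scalar action and costs $x_h^2/2$, and all estimates of its action stay at $0$. For $h\in\{1,2\}$, write $h'=3-h$.

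Until Step~4, the costs are sums over $l\in[n]$ of terms that involve only the $l$-th blocks of $x_1$ and $x_2$. We describe one $l$ and omit that index. Along the orbit, the $l$-th block of every signal is $\lambda^k$ times a fixed amplitude, where $\lambda=e^{\ii\gamma\omega}$ and $k\in\mathbb Z$.

\emph{Step 1: the limiting game.} Let $a_1=\hat x$ and $m_1=\hat m$. Write $m_1^\dagger a_1=2\epsilon_1+\ii\epsilon_2$ with $\epsilon_1,\epsilon_2>0$. Put
\[
\beta=\epsilon_1-\ii\epsilon_2,\qquad b=m_1-\beta a_1/|a_1|^2,\qquad a_2=\sqrt{\sigma_2\epsilon_2/\omega},\qquad m_2=-\ii\omega a_2/\sigma_2 .
\]
Since $a_1^\dagger b=\epsilon_1$, the matrix $S_1=bb^\dagger/\epsilon_1+I-a_1a_1^\dagger/|a_1|^2$ is Hermitian positive definite, and $S_1a_1=b$. Let $S_2=\epsilon_1/a_2^2$, so that $m_2-S_2a_2=-\bar\beta/a_2$. The matrices $B_h=(m_h-S_ha_h)a_{h'}^\dagger/|a_{h'}|^2$ then satisfy
\[
B_1=\frac{\beta a_1}{|a_1|^2a_2}=-B_2^\dagger .
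\]
Thus $(x_1,x_2)\mapsto(S_1x_1+B_1x_2,\ S_2x_2+B_2x_1)$ is strongly monotone.

\emph{Step 2: the orbit.} Recall that $J_1$ is the diagonal indicator matrix of $\V_1$. Let $q$ have rows $q^j$ for $j\in\V_1$, and zero rows otherwise. Define the amplitudes $V_1$ of all agents' estimates of $x_1$ by
\begin{equation}\label{eq:V1}
\lambda V_1=\R\big(V_1+\gamma J_1(q-V_1)\big),\qquad\text{that is,}\qquad V_1=\sum_{r\ge0}\lambda^{-r-1}[\R(I-\gamma J_1)]^r\gamma\R J_1\,q .
\end{equation}
The matrices $[\R(I-\gamma J_1)]^r\gamma\R J_1$ are nonnegative and independent of $l$, and their sum is row-stochastic. So each full estimate $v_1^i(k)$ is an average of points $Q^j(t)$, and lies in $X_1$. In particular, $V_1=O(1)$.

By \eqref{eq:V1}, $(I-\R)V_1=O(\gamma)$, so the rows of $V_1$ agree up to $O(\gamma)$. Multiplying \eqref{eq:V1} by $\phi^\T$ then gives $(\ii\omega+\Phi_1)V_1^i=\sum_{j\in\V_1}\phi_jq^j+O(\gamma)$. By Lemma~\ref{lem:set}(i), $V_1^i=a_1+O(\gamma)$. For $j\in\V_1$, choose the tracker amplitude
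\[
Y_1^j=V_1^j-q^j-s_j\nu^j=s_jm_1+O(\gamma).
\]
By Lemma~\ref{lem:set}(iii), $\Pi_{X_1}[v_1^j(k)-y^j(k)]=Q^j(\gamma k)$. Hence \eqref{eq:z}--\eqref{eq:v} hold for the estimates of $x_1$.

For $j\in\V_2$, take $Y_2^j=s_jm_2$. With $Y_2$ padded by zero rows, let $V_2=-\gamma(\lambda I-\R)^{-1}\R Y_2$. Then \eqref{eq:z}--\eqref{eq:v} hold for the estimates of $x_2$. Since $(\lambda I-\R)^{-1}=\one\phi^\T/(\lambda-1)+O(1)$, we have $V_2^i=a_2+O(\gamma)$.

\emph{Step 3: the local costs.} The tracking update \eqref{eq:y} holds if the gradients in cluster $h$ have amplitudes
\[
\Gamma_h=Y_h+(\lambda-1)^{-1}(I-\C_h)Y_h .
\]
These are $O(1)$, because $(I-\C_h)\pi_h=0$. Also $\sum_i\Gamma_h^i=\sum_iY^i_h=N_hm_h+O(\gamma)$, so the states are consistent. For $i\in\V_h$, define
\[
f^i(x)=\tfrac12\la x_h,S_hx_h\ra+\la x_h,B^ix_{h'}\ra,\qquad B^i=(\Gamma_h^i-S_hV_h^i)(V^i_{h'})^\dagger/|V_{h'}^i|^2 .
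\]
This cost is convex in $x_h$, and its gradient along the orbit has amplitude $\Gamma^i_h$. The matrices $B^i$ are $O(1)$, and their mean over $\V_h$ is $B_h+O(\gamma)$. By Step~1, the game is strongly monotone and Lipschitz, uniformly for small $\gamma$. Its NE is $0$, because $M(0)=0$ and $0\in X$. The orbit solves \eqref{eq:alg}, and $|v^i(k)|$ is a positive constant.

\emph{Step 4: the initialization.} Start from the orbit's values $z^i(-1)$. Then $v(0)$ is on the orbit. With $g_h$ denoting the stacked local gradients of cluster $h$, the standard initialization produces the trackers $(\C_h-I)g_h(z(-1))+g_h(v(0))$. They differ from the orbit's trackers by bounded vectors with sum zero. Since $\C_h-I$ is invertible on such vectors, the difference disappears if suitable vectors $e^i=O(1)$, with $\sum_{i\in\V_h}e^i=0$, are added to the gradients at time $-1$ only.

To arrange this, give each cluster $h\in\{1,2\}$ an extra variable $\zeta_h\in\re^N$, constrained to $\{0\}$. Let $r_0<1$ be the largest entry of $\R$. For $i\in\V_h$, add to $f^i$ the term
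\[
\tfrac12|\zeta_h|^2+\frac{(\max_j[\zeta_{h'}]_j-r_0)_+}{1-r_0}\,\la e^i,x_h\ra .
\]
The second summand cancels in $F_h$. So the NE is still $0$, and the assumptions still hold with uniform constants. Agent $i\in\V_h$ starts with the $i$-th unit vector as its estimate of $\zeta_{h'}$, and all other estimates of $\zeta_1$ and $\zeta_2$ start at zero. The fraction equals $1$ at time $-1$. From time $0$ on, all entries of these estimates lie in $[0,r_0]$, and the fraction vanishes. The original variables therefore follow the orbit for all $k\ge0$.
\end{proof}

\begin{remark}
If $\alpha\ge1/L$, then \eqref{eq:product} already forces $\gamma\le c$, and we may take $c\le c'$. So the restriction on $\gamma$ in Theorem~\ref{thm:cycle} leaves no gap. For $H\ge2$, a condition of the form \eqref{eq:product} alone guarantees convergence in all games \emph{if and only if} the network is regular.
\end{remark}

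\section{Conclusions and Future Work}
On regular networks, the algorithm of \cite{Source} converges linearly as soon as the product $\alpha\gamma$ is of order $\mu/L^2$ with a small enough constant. On irregular networks with at least two clusters, step-sizes between the orders $1/L$ and $1/\mu$ must also be avoided, and no further restriction is needed. The product condition was shown to be necessary only for $\R=\one\phi^\T$, and the cycling construction does not cover $H=1$. These cases, the best dependence of the constants on the network, and time-varying graphs are left for future work.

\end{document}
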